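# Exponential and logarithmic lower bounds for the viscosity method for variational inclusions on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies how many iterations the viscosity method of Filali, Dilshad, Akram, Babu and Ahmad needs to produce an ε-approximate common solution of a variational inclusion and a fixed point problem. We assume that the curvature lies in $[-1,0]$, the forward step is nonexpansive at twice the step size used, the viscosity mapping is a ½-contraction, the weights are $1/(n+2)$, and ε is small. Let $D$ be the radius of an invariant ball about a solution, and let $L$ bound the length of the forward step at that solution. In Euclidean space the worst-case count has order $D^2/\varepsilon^2$. We prove that on manifolds it has exact order $\sinh^2 D/\varepsilon^2$ when $L=D$, and exact order $(D^2/\varepsilon^2)\ln(2+L)$ when $D$ is bounded. The lower bounds hold for all weights and in dimension at most three. We also show that the metric form of the convergence theorem holds in a Hadamard space if and only if its geodesics do not branch.

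**MSC:** 47H09; 47J22; 47J25; 53C23

**Keywords:** Viscosity method; Variational inclusion problem; Iteration complexity; Busemann function; Branching geodesics; Hadamard manifold

## 1 Introduction

Let $K$ be a closed convex subset of a Hadamard manifold $\mathbb M$, let $M$ be a single-valued and $F$ a set-valued vector field, and let $T:K\to K$ be nonexpansive. Consider the problem

$$\text{Find } x\in\Omega:=\operatorname{Fix}(T)\cap(M+F)^{-1}(\mathbf 0).\tag{1}$$

Takahashi et al. [18] studied (1) in Hilbert spaces, and Al-Homidan et al. [1] on Hadamard manifolds. Following Moudafi [14], Filali et al. [7] used a ϕ-contraction $f$ to select one solution through the hierarchical problem

$$\text{Find } x^\star\in\Omega \text{ such that } x^\star=P_\Omega f(x^\star).\tag{2}$$

Their method is the viscosity iteration for $TG$, where $G=J^F_\lambda\circ\exp(-\lambda M)$ is the forward–backward mapping. Their convergence theorem gives no rate and involves no lower curvature bound.

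Quantitative results for viscosity and related iterations in nonpositive curvature were obtained by Kohlenbach and Pinto [11] and by Foglia and Colao [8], without lower curvature bounds. Applied to $TG$, such results produce approximate fixed points of $TG$. Problem (1) asks for approximate fixed points of $T$ and of $G$ separately.

In Hilbert spaces one passes from the former to the latter by using that $G$ is averaged. Bërdëllima et al. [4, Lemma 9 and Theorem 11] provide the corresponding tools in geodesic spaces when the two factors of $G$ have a common fixed point. Here that would require $M$ to vanish at a solution. Without a common fixed point, Ariza-Ruiz et al. [3] and Kohlenbach et al. [10] studied the asymptotic regularity of a composition of two firmly nonexpansive mappings. Lytchak and Petrunin [13] used a space with branching geodesics to show that asymptotic regularity can fail for three projections.

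Our aim is to determine what curvature costs the method of [7] on smooth manifolds. There are two separate losses. The first is exponential in $\min\{D,L\}$ and already occurs in the hyperbolic plane. The second is logarithmic in $L$ and occurs even when $K$ is a flat plane and $D$ is arbitrarily small. We match the first by an upper bound when $|D-L|$ is bounded, and the second when $D$ is bounded. To our knowledge neither loss has been identified before.

Section 2 collects the geometric tools, and Sect. 3 proves the lower and upper bounds. Section 4 derives the exact orders and identifies the Hadamard spaces to which the convergence theorem extends. Section 5 interprets the examples as optimization problems.

## 2 Preliminaries

We refer to [6, 16] for standard facts. Manifolds are finite dimensional. A Hadamard space is a complete geodesic space in which every geodesic $c:[0,1]\to X$ and every point $w$ satisfy

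$$d^2(w,c(s))\le(1-s)d^2(w,c(0))+s\,d^2(w,c(1))-s(1-s)d^2(c(0),c(1)).\tag{3}$$

The distance between two geodesics is then a convex function. We write $\operatorname{mid}(a,b)$ for the midpoint of $a$ and $b$.

A mapping $J$ is *firmly nonexpansive* if, for all $a$ and $b$, the distance between the geodesics from $a$ to $Ja$ and from $b$ to $Jb$ is nonincreasing on $[0,1]$. The resolvent $J^F_\lambda(a)=\{w:a\in\exp_w\lambda F(w)\}$ of a monotone vector field is single-valued and firmly nonexpansive [12]. So is the proximal mapping of a proper lower semicontinuous convex function on a Hadamard space [2].

A mapping $f$ is a *ϕ-contraction* if $d(fa,fb)\le\phi(d(a,b))$, where ϕ is continuous and $\phi(s)<s$ for $s>0$. On a complete space it has a unique fixed point [5].

The Busemann function $\mathcal Z$ of a ray in $\mathbb M$ is convex and $C^1$, and $\mu\mapsto\exp_a(-\mu\nabla\mathcal Z(a))$ is the unit speed ray from $a$ asymptotic to the given one. The distance between asymptotic rays is convex and bounded, hence nonincreasing. Thus $\exp(-\mu\nabla\mathcal Z)$ is nonexpansive for every $\mu>0$.

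For four points, with indices taken modulo 4, put

$$\Phi(a_1,a_2,a_3,a_4)=\sum_{j=1}^4d^2(a_j,a_{j+1})-d^2(a_1,a_3)-d^2(a_2,a_4).$$

This is the transport discrepancy of [4]. The following lemma is known; compare [4, Propositions 3 and 4].

**Lemma 1** *In a Hadamard space the following hold.*

(i) *For geodesics $c_0,c_1$ on $[0,1]$, the function $H(s)=d^2(c_0(s),c_1(s))$ satisfies*
$$H(s)\le(1-s)H(0)+sH(1)-s(1-s)\,\Phi(c_0(0),c_0(1),c_1(1),c_1(0)).$$

(ii) *The number $\Phi=\Phi(a_1,a_2,a_3,a_4)$ satisfies*
$$\Phi\ge4d^2\big(\operatorname{mid}(a_1,a_3),\operatorname{mid}(a_2,a_4)\big),\qquad\Phi\ge\big(d(a_1,a_2)-d(a_3,a_4)\big)^2.$$

*Proof* Two applications of (3) give (i). Let $l=d(a_1,a_2)$ and $l'=d(a_3,a_4)$. For the two diagonals, (i) reads
$$0\le H(s)\le(1-s)l^2+sl'^2-s(1-s)(2l^2+2l'^2-\Phi).$$
Taking $s=1/2$ gives the first inequality of (ii). The second follows from $\inf_s\{l^2/s+l'^2/(1-s)\}=(l+l')^2$. □

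For the rest of this section, the sectional curvature of $\mathbb M$ lies in $[-1,0]$. Put
$$S(s)=\frac{\sinh s}{s},\qquad S(0)=1.$$
This function is increasing and satisfies $S(s+t)\le e^tS(s)$. If $d(a,b),d(a,b')\le A$, Rauch's theorem gives

$$\|\exp_a^{-1}b-\exp_a^{-1}b'\|\le d(b,b')\le S(A)\,\|\exp_a^{-1}b-\exp_a^{-1}b'\|.\tag{4}$$

We also use the cosine inequalities

$$\|v\|^2\le d^2(\exp_av,b)-d^2(a,b)+2\langle v,\exp_a^{-1}b\rangle\le(1+d(a,b))\|v\|^2,\quad v\in T_a\mathbb M.\tag{5}$$

The right one is due to Zhang and Sra [19], who prove it with the smaller factor $d(a,b)\coth d(a,b)$.

**Lemma 2** *Let $w=\exp_{a_1}^{-1}a_2+\exp_{a_1}^{-1}a_4-\exp_{a_1}^{-1}a_3$ and $B=1+d(a_1,a_2)+d(a_1,a_4)$. Then $\|w\|^2\le B\,\Phi(a_1,a_2,a_3,a_4)$.*

*Proof* By Lemma 1(ii) and (5),
$$0\le\Phi(\exp_{a_1}v,a_2,a_3,a_4)\le\Phi(a_1,a_2,a_3,a_4)-2\langle v,w\rangle+B\|v\|^2.$$
Take $v=w/B$. □

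Next let $c_0,c_1$ be geodesics on $[0,1]$, put $V(s)=\exp^{-1}_{c_0(s)}c_1(s)$, and suppose that $\|V\|\le A$. The field $Y(s,t)=\partial_s\exp_{c_0(s)}(tV(s))$ satisfies the Jacobi equation $D_t^2Y=\mathcal AY$, where $\mathcal A$ is symmetric and $0\le\mathcal A\le A^2$. Put
$$Q=\|D_tY\|^2+\langle\mathcal AY,Y\rangle.$$
We write $V'$ for the covariant derivative of $V$ along $c_0$.

**Lemma 3** *We have $\partial_t^2\|Y\|^2=2Q$ and $(\|V\|^2)''=2\int_0^1Q\,dt$. Moreover, for $0\le t_0\le1/4$,*

$$\|V'(s)\|\le(4+A)\int_{t_0}^{1/2}\sqrt{Q(s,t)}\,dt+A^2t_0\max_{0\le t\le1}\|Y(s,t)\|.\tag{6}$$

*Proof* The first identity follows from the Jacobi equation. The second is the second variation formula for energy, whose boundary terms vanish because $c_0,c_1$ are geodesics.

Since $V'(s)=D_tY(s,0)$, for $t\le1/2$ we have
$$\|V'(s)\|\le\sqrt{Q(s,t)}+\int_0^{1/2}\|\mathcal AY\|.$$
Average this over $t\in[1/4,1/2]$. Then use $\|\mathcal AY\|\le A^2\|Y\|$ on $[0,t_0]$ and $\|\mathcal AY\|\le A\sqrt Q$ on $[t_0,1/2]$. □

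## 3 Main results

Throughout, $M$ is defined on $K$, the field $F$ is monotone with domain in $K$, its resolvent $J=J_\lambda^F$ is defined on all of $\mathbb M$, and $\Omega\ne\emptyset$. Put
$$E_\mu(x)=\exp_x(-\mu M(x)),\qquad G=J\circ E_\lambda.$$
By the definition of $J$, we have $\operatorname{Fix}(G)=(M+F)^{-1}(\mathbf 0)$.

**Algorithm 1** ([7]) Given $u_0\in K$ and weights $\alpha_n\in[0,1]$, set
$$v_n=G(u_n),\qquad u_{n+1}=\gamma_n(1-\alpha_n),$$
where $\gamma_n:[0,1]\to K$ is the geodesic from $f(u_n)$ to $T(v_n)$.

**Assumption 1** The mapping $E_{2\lambda}$ is nonexpansive on $K$.

By convexity of the distance, $E_\lambda$ and $G$ are then nonexpansive.

*Remark 1* The hypothesis in [7] is stronger: for every $\mu>0$, the mapping $E_\mu$ is $(1-\eta)$-Lipschitz with $\eta\in[0,1)$. If $\eta>0$ at $\mu=\lambda$, then $G$ is a strict contraction, Ω is a single point and (2) selects nothing. The essential case is therefore $\eta=0$. Our lower bounds satisfy the hypothesis of [7] with $\eta=0$, while our upper bounds use only Assumption 1.

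For $D,L>0$, let $\mathcal P(D,L)$ be the class of problems satisfying Assumption 1 and the following conditions:

(P₁) the sectional curvature of $\mathbb M$ lies in $[-1,0]$;

(P₂) $f:K\to K$ is a ½-contraction;

(P₃) for some $p\in\Omega$ with $\lambda\|M(p)\|\le L$, the set $\{x\in K:d(x,p)\le D\}$ contains $u_0$ and is mapped into itself by $f$.

We use the notation and the accuracy range

$$m=\min\{D,L\},\qquad 0<\varepsilon\le\tfrac1{50}\min\{1,D\}.\tag{7}$$

The letters $c,C$ denote positive absolute constants, and $C(\cdot)$ denotes a nondecreasing function. They may change from line to line.

**Theorem 1** *Under (7), there is a problem in $\mathcal P(D,L)$ such that, for every choice of weights, Algorithm 1 satisfies*
$$d(u_n,v_n)>\varepsilon\quad\text{for all }n\le c\,\frac{D^2}{\varepsilon^2}\big[S(m)^2+\ln(2+L)\big].$$
*In this problem $\dim\mathbb M\le3$, $f$ is constant, $M$ is continuous and $E_\mu$ is nonexpansive for every $\mu>0$. If $2\le D\le L$, there is also a problem with these properties on the hyperbolic plane for which $d(u_n,v_n)>\varepsilon$ for all $n\le e^{2D}/(320\varepsilon^2)$.*

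*Proof* The proof has five steps.

*Step 1. Reduction to one forward–backward step.* Suppose that $G$, a point $p\in\operatorname{Fix}(G)$ and a point $x\in K$ with $R=d(x,p)\le D$ are given. Let $\gamma:[0,R]\to K$ be the unit speed geodesic from $p$ to $x$. Define
$$T(w)=\gamma(\min\{d(w,p),R\}),\qquad f\equiv x,\qquad u_0=x,\qquad\Delta=R-d(Gx,p).$$
Then $T$ is nonexpansive and fixes $p$.

Every iterate has the form $u_n=\gamma(r_n)$. Since $G$ is nonexpansive,
$$r_{n+1}\ge d(Gu_n,p)\ge d(Gx,p)-(R-r_n)=r_n-\Delta.$$
Consequently, if

$$d(\gamma(r),G\gamma(r))>\varepsilon\quad\text{for }R-\xi\le r\le R,\tag{8}$$

then $d(u_n,v_n)>\varepsilon$ whenever $n\Delta\le\xi$. It remains to make $\xi/\Delta$ large.

*Step 2. A flat example.* Let $\mathbb M=K=\mathbb C$ and $M=0$, and let $F$ be the normal cone of $\mathbb R$. Take $p=0$ and $x=De^{i\theta}$, where $\theta=\arcsin(3\varepsilon/D)$. Then (8) holds with $\xi=D/2$, and $\Delta\le9\varepsilon^2/D$. Hence $\xi/\Delta\ge D^2/(18\varepsilon^2)$.

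*Step 3. The exponential example.* Let $m\ge2$ and $\lambda=m$. On the hyperbolic half-plane $\mathbb H^2=\{(a,b):b>0\}$, let $\iota(a,b)=(a,b)/(a^2+b^2)$, which is an isometry. Consider the two Busemann functions $\mathcal Z=-\ln b$ and $\mathcal Y=\mathcal Z\circ\iota$, and put $K=\mathbb H^2$, $M=\nabla\mathcal Z$, $F=\nabla\mathcal Y$.

Then $E_\mu(a,b)=(a,e^\mu b)$ and $J=\iota E_\lambda\iota$, so

$$G(a,b)=\frac{a^2+e^{2m}b^2}{a^2+e^{4m}b^2}\,\big(a,e^{2m}b\big).\tag{9}$$

Take $\sigma=4\varepsilon$, $p_1=(0,e^{m-1})\in\operatorname{Fix}(G)$ and $x_1=(\sigma,1)$. The distance $d_1=d(x_1,p_1)$ satisfies $\cosh d_1=\cosh(m-1)+\frac12\sigma^2e^{1-m}$. Therefore
$$0\le d_1-(m-1)\le\frac{\sigma^2}{e^{2m-2}-1}\le9\sigma^2e^{-2m},$$
and in particular $1\le d_1\le m$.

By (9), the second coordinate of $Gx_1$ is at most $1+\sigma^2e^{-2m}$. Since $\ln b$ is 1-Lipschitz, $d_1'=d(Gx_1,p_1)\ge m-1-\sigma^2e^{-2m}$. Thus

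$$0\le d_1-d_1'\le160\,\varepsilon^2e^{-2m}.\tag{10}$$

The distance from $(a,b)$ to the axis $\{a=0\}$ is $\operatorname{arsinh}(|a|/b)$. Let $w=(a,b)$ lie on $[p_1,x_1]$ within distance $1/2$ of $x_1$. The hyperbolic law of sines gives
$$\sigma\ge\frac ab\ge\sigma\,\frac{\sinh(d_1-1/2)}{\sinh d_1}\ge\frac{2\sigma}5.$$
By (9), $G$ multiplies $a/b$ by $e^{-2m}$. The derivative of arsinh is at least $1/\sqrt2$ on $[0,1]$, so

$$d(w,Gw)\ge\frac{2\sigma}5\cdot\frac{1-e^{-4}}{\sqrt2}>\varepsilon.\tag{11}$$

Step 1 with $\xi=1/2$ now gives $\xi/\Delta\ge e^{2m}/(320\varepsilon^2)$. This proves the last assertion of the theorem.

For general $D\ge m$, regard $\mathcal Y,\mathcal Z$ as functions on $K=\mathbb H^2\times\mathbb R$. Then $G$ acts trivially on the second factor. Take $p=(p_1,0)$ and $x=(x_1,\sqrt{D^2-d_1^2})$, so that $R=D$. By (11), condition (8) holds with $\xi=D/(2m)$. By (10),
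$$\Delta\le\frac{d_1^2-d_1'^2}{D}\le\frac{320\,m\,\varepsilon^2e^{-2m}}D.$$
Hence $\xi/\Delta\ge D^2S(m)^2/(160\varepsilon^2)$.

*Step 4. A manifold for the logarithmic example.* Many projections onto slowly turning lines rotate a vector while barely shortening it, a familiar device used for instance by Hundal [9]. We make a geodesic perform such a rotation, with one small turn on each length scale.

Fix a smooth convex function ψ with $\psi(t)=\max\{1-t,0\}$ for $|t-1|\ge1/4$, and let $B=\max\psi''\ge1$. Assume $L\ge2B\cdot10^{11}$ and set
$$k=1+\Big\lfloor\log_{10}\frac L{2B}\Big\rfloor\ge12,\qquad\rho=\frac D2,\qquad\theta=\frac{16\varepsilon}D\le\frac13,\qquad h=\frac\theta k,\qquad\beta=2\rho\sin\frac h2\le1.$$
For $0\le j<k$, put
$$\tau_j=2L\cdot10^{-j}\ge4B,\qquad\nu_j=ie^{i(j-1/2)h},\qquad g_j=\beta\nu_j=\rho\big(e^{ijh}-e^{i(j-1)h}\big).$$
Define a curve in $\mathbb C=\mathbb R^2$ by
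$$\zeta(\tau)=\rho+\sum_{j=0}^{k-1}\psi(\tau/\tau_j)\,g_j,\qquad\tau\in\mathbb R.$$
Then $|\dot\zeta|\le1/2$. The acceleration vanishes outside the disjoint intervals $I_j=(\tau_j/2,3\tau_j/2)$. On $I_j$ it is a nonnegative multiple of $\nu_j$ with compact support.

For $\tau\in I_j$, put
$$a(\tau)=\frac{|\ddot\zeta|}{1-|\dot\zeta|^2}\le\frac{2\beta B}{\tau_j^2},\qquad b(\tau)=\langle\nu_j,\zeta(\tau)\rangle.$$
On this interval, telescoping gives
$$\zeta(\tau)=\rho e^{i(j-1)h}+g_0-\sum_{l<j}\frac\tau{\tau_l}g_l+\psi(\tau/\tau_j)g_j.$$
The inner products of the first two terms with $\nu_j$ are $-\beta/2$ and $\beta\cos jh\ge11\beta/12$. The third term has norm at most $\beta/6$, and the fourth contributes a number in $[0,\beta/2]$. Hence $\beta/4\le b\le2\beta$ and $ab\le1$.

Let $\chi(t)=\psi(3/2-t)$. It vanishes for $t\le1/4$, and $\chi(1)=1/2$, $\chi'(1)=1$. For $w\in\mathbb C$ define
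$$\Lambda_\tau(w)=1+\frac{ab}{1-ab/2}\;\chi\Big(\frac{\langle\nu_j,w\rangle}b\Big)\quad\text{if }\tau\in I_j,$$
and $\Lambda_\tau\equiv1$ for all other τ. This is a smooth function of $(\tau,w)$, and

$$\Lambda_\tau\ge1,\qquad0\le\nabla_w^2\Lambda_\tau\le1,\qquad\ddot\zeta=(1-|\dot\zeta|^2)\,\frac{\nabla_w\Lambda_\tau(\zeta)}{\Lambda_\tau(\zeta)}.\tag{12}$$

Indeed, on $I_j$ the Hessian is at most $2aB/b\le16B^2/\tau_j^2$, and $\nabla_w\Lambda_\tau(\zeta)/\Lambda_\tau(\zeta)=a\nu_j$.

Define a diffeomorphism $s(\tau)$ of $\mathbb R$ by $s(0)=0$ and $\dot s=\sqrt{1-|\dot\zeta|^2}/\Lambda_\tau(\zeta)$. Put $\Lambda(s(\tau),w)=\Lambda_\tau(w)$, and give $\mathbb M=\mathbb R\times\mathbb C$ the metric
$$\Lambda(s,w)^2ds^2+|dw|^2.$$
It is complete because $\Lambda\ge1$. In the coframe $(\Lambda\,ds,dw_1,dw_2)$ the connection forms are $\omega^0{}_l=(\partial_{w_l}\Lambda)\,ds$ and $\omega^1{}_2=0$. The eigenvalues of the curvature operator are therefore $0$ and those of $-\nabla^2_w\Lambda/\Lambda$. By (12), $\mathbb M$ is a Hadamard manifold with curvature in $[-1,0]$.

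*Step 5. The logarithmic example.* The $w$-components of the geodesic equation are $\ddot w=\dot s^2\Lambda\nabla_w\Lambda$. For a unit speed curve with $\dot s>0$ they imply the remaining component, because acceleration is orthogonal to velocity.

Hence the axis $\tau\mapsto(\tau,0)$ is a unit speed geodesic, and by (12) so is $\tau\mapsto(s(\tau),\zeta(\tau))$. The two are asymptotic, since $\zeta=\rho$ and $\dot s=1$ for large τ.

Let $K=\{0\}\times\mathbb C$, a convex Euclidean plane which we identify with $\mathbb C$. Let $F$ be its normal cone, so that $J=P_K$. Let $M$ be the gradient of the Busemann function of the positive half of the axis, and take $\lambda=L$. Then $p=0$ is fixed by $G$. Put
$$x=\zeta(0)=\rho e^{i(k-1)h}+g_0,\qquad z=\zeta(L)=\rho+g_0/2.$$
We have $E_\lambda x=(s(L),z)$. For $j\ge1$,
$$\langle\nu_j,z\rangle=-\rho\sin\big((j-\tfrac12)h\big)+\tfrac\beta2\cos jh\le0.$$
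Since $I_0=(L,3L)$, it follows that $\Lambda=1$ and $\nabla_w\Lambda=0$ on the segment $[0,s(L)]\times\{z\}$. This segment is thus a geodesic orthogonal to $K$, and $Gx=z$.

The formulas for $x$ and $z$ give
$$|z|\ge\rho,\qquad|x|^2\le\rho^2+\beta^2+2\rho\beta\theta\le\rho^2\Big(1+\frac{3\theta^2}k\Big),\qquad|x-z|\ge\rho\sin((k-1)h)>\tfrac34\rho\theta.$$
In particular $\rho\le|z|\le R=|x|\le D$ and $\Delta\le3\rho\theta^2/(2k)$.

For $t\in[1/2,1]$ and $w=G(tx)$, nonexpansiveness gives $|w|\le tR$ and $|w-z|\le(1-t)R$. Therefore
$$|w-tz|^2=(1-t)|w|^2+t|w-z|^2-t(1-t)|z|^2\le t(1-t)(R^2-|z|^2)\le\frac{\rho^2\theta^2}{16}.$$
Hence $|tx-w|>\frac38\rho\theta-\frac14\rho\theta=\varepsilon$, and (8) holds with $\xi=R/2$. We obtain
$$\frac\xi\Delta\ge\frac k{3\theta^2}=\frac{kD^2}{768\,\varepsilon^2}\ge c\,\frac{D^2}{\varepsilon^2}\ln(2+L).$$

Step 2 supplies the term $S(m)^2$ when $m<2$, and the term $\ln(2+L)$ when $L<2B\cdot10^{11}$. Choosing the slowest of the available examples proves the theorem. □

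We turn to upper bounds. Fix $p\in\operatorname{Fix}(G)$ and $x\in K$, and write
$$q=E_\lambda p,\quad y=E_\lambda x,\quad z=Gx,\quad r=d(x,p),\quad r'=d(z,p),\quad\delta=r^2-r'^2\ge0.$$
Let $c_p,c_x,c_z$ be the geodesics on $[0,1]$ from $p$ to $q$, from $x$ to $y$ and from $z$ to $y$. For $w\in\{x,z\}$, put $H_w(s)=d^2(c_p(s),c_w(s))$.

**Lemma 4** *Under Assumption 1, for $w\in\{x,z\}$ and $s\in[0,1]$,*
$$r^2-2\delta\le H_w(s)\le r^2,\qquad\Phi(p,c_p(s),c_w(s),w)\le8\delta.$$

*Proof* The function $H_x$ extends to the convex function $d^2(E_{s\lambda}p,E_{s\lambda}x)$ on $[0,2]$, which is at most $r^2$ by Assumption 1. Firm nonexpansiveness of $J$ gives $r'^2\le H_z(s)\le H_z(1)=H_x(1)\le r^2$. Thus
$$H_x(s)\ge2H_x(1)-H_x(2-s)\ge r^2-2\delta.$$
The bound for Φ follows from Lemma 1(i) at the midpoint of $[0,s]$. □

**Proposition 1** *Suppose that Assumption 1 and* (P₁) *hold, $r\le D$ and $\lambda\|M(p)\|\le L$. Then $\min\{1,d(x,Gx)\}^2$ is bounded by each of*

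(i) $C(1+r'+L)\,S(\min\{r',L\})^2\,\delta$;

(ii) $C(D)\ln(2+L)\,\delta$;

(iii) $C(L)\big(\delta\ln(1/t_0)+t_0^2D^2\big)$, *for any $t_0\in(0,1/4]$.*

*Proof* We may assume $\delta\le1$, since otherwise the claims are trivial. Then $r\le r'+1$. Lemmas 1(ii) and 4 give $d(x,y),d(z,y)\le L+3$. Lemma 4 also gives

$$H_w(0)+H_w(1)-2\int_0^1H_w\le4\delta.\tag{13}$$

For a smooth function $H$, the expression on the left equals $\int_0^1s(1-s)H''(s)\,ds$.

(i) Apply Lemma 2 to the quadrilaterals $(p,q,y,x)$ and $(p,q,y,z)$ at a common vertex $a\in\{p,y\}$. Subtracting the two vectors yields
$$\|\exp_a^{-1}x-\exp_a^{-1}z\|^2\le32(4+r+L)\delta.$$
By (4), $d^2(x,z)\le32(4+r+L)S(\min\{r,L+3\})^2\delta$. This implies (i).

(ii) Put
$$V(s)=\exp^{-1}_{c_p(s)}c_x(s),\qquad W(s)=\exp^{-1}_{c_p(s)}c_z(s),\qquad\omega(s)=d(c_x(s),c_z(s)).$$
Both fields have norm at most $D$. Let $s_0=1/(2+L)$ and $s_1=1-1/(4S(D))$.

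By Lemma 3 and (13), $\iint s(1-s)Q\le2\delta$ for each of the two fields. Inequality (6) with $t_0=0$ and the Cauchy–Schwarz inequality give
$$I:=\int_{s_0}^{s_1}\big(\|V'\|+\|W'\|\big)ds\le2(4+D)\sqrt{2\delta\ln\big(4S(D)(2+L)\big)}.$$
Since ω is convex and $\omega(1)=0$, we have $\omega(s_1)\le\omega(s_0)/(2S(D))$. By (4),
$$\frac{\omega(s_0)}{S(D)}\le\|V(s_0)-W(s_0)\|\le\omega(s_1)+I,$$
so $\omega(s_0)\le2S(D)I$.

Now apply Lemma 2 at $p$ to the two quadrilaterals $(p,c_p(s_0),c_w(s_0),w)$, noting that $d(p,c_p(s_0))\le1$. Together with (4), this gives
$$d(x,z)\le S(D)\Big(\omega(s_0)+2\sqrt{8(2+D)\delta}\Big),$$
which proves (ii).

(iii) For $w\in\{x,z\}$, apply Lemma 3 to the geodesics $c_0$ from $q$ to $y$ and $c_1$ from $p$ to $w$, with $A=L+3$. Denote the resulting field by $V_w$. Since $\|Y\|^2$ is convex in $t$, we have $\|Y\|\le D$.

The energy $\int_0^1\|Y(s,t)\|^2ds$ is at least $H_w(1-t)$, with equality at $t=0$ and $t=1$. Its second derivative in $t$ is $2\int_0^1Q\,ds$. Hence (13) gives $\iint t(1-t)Q\le2\delta$. By (6) and the Cauchy–Schwarz inequality,
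$$\int_0^1\|V_w'\|\,ds\le(4+A)\sqrt{2\delta\ln(1/t_0)}+A^2t_0D.$$
Finally, $V_x(0)=V_z(0)$, and (4) gives $d(x,z)\le S(A)\|V_x(1)-V_z(1)\|$. This proves (iii). □

**Theorem 2** *Assume (7) and let $\alpha_n=1/(n+2)$. For every problem in $\mathcal P(D,L)$, Algorithm 1 satisfies*

$$\max\{d(u_n,Gu_n),\,d(u_n,Tu_n)\}\le\varepsilon\tag{14}$$

*for some*
$$n\le\frac{D^2}{\varepsilon^2}\min\Big\{C\,(1+|D-L|)\,S(m)^2,\ \ C(D)\ln(2+L),\ \ C(L)\ln\frac D\varepsilon\Big\}.$$

*Proof* By (P₃), all of $u_n$, $v_n$, $Tv_n$ and $f(u_n)$ lie within distance $D$ of $p$.

*Step 1. The residual of $T$.* Let $e_n=d(u_{n+1},u_n)$. Convexity of the distance gives
$$e_n\le(1-\alpha_n/2)e_{n-1}+2D(\alpha_{n-1}-\alpha_n).$$
Since $1-\alpha_n/2\le\sqrt{(n+2)/(n+3)}$, multiplying by $\sqrt{n+3}$ and summing yields $e_n\le CD/\sqrt{n+1}$. Also $d(u_{n+1},Tv_n)\le2D\alpha_n$. Hence

$$d(u_n,Tu_n)\le\frac{CD}{\sqrt{n+1}}+d(u_n,v_n).\tag{15}$$

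*Step 2. The residual of $G$.* Suppose that, whenever $r\le D$,
$$\min\{1,d(x,Gx)\}^2\le\Psi(r)-\Psi(r')+\upsilon,$$
where Ψ is convex and nondecreasing, $\Psi(0)=0$, and $\upsilon\ge0$ is a constant.

Put $r_n=d(u_n,p)$ and $r_n'=d(v_n,p)$. From $r_{n+1}\le\alpha_nD+(1-\alpha_n)r_n'$ we get $\Psi(r_{n+1})\le\alpha_n\Psi(D)+\Psi(r_n')$. Sum over $N\le n<2N$, where the weights add up to at most 1. Some $n$ in this range then satisfies

$$\min\{1,d(u_n,v_n)\}^2\le\frac{2\Psi(D)}N+\upsilon.\tag{16}$$

*Step 3. The choice of Ψ.* Proposition 1(i) allows $\upsilon=0$ and
$$\Psi(r)=C\int_0^r(1+s+L)\,S(\min\{s,L\})^2\,s\,ds.$$
We have
$$\int_0^msS(s)^2ds\le S(m)(\cosh m-1)\le\frac{2m^2S(m)^2}{1+m}.$$
So $[0,m]$ contributes at most $Cm^2S(m)^2(1+L-m)$ to $\Psi(D)$. If $L<D$, the interval $[L,D]$ contributes at most $C(1+2D)D(D-L)S(L)^2$. In both cases
$$\Psi(D)\le CD^2(1+|D-L|)S(m)^2.$$

Proposition 1(ii) allows $\upsilon=0$ and $\Psi(r)=C(D)\ln(2+L)\,r^2$. Proposition 1(iii) with $t_0=1/(4N)$ allows $\upsilon=C(L)D^2/N^2$ and $\Psi(r)=C(L)\ln(4N)\,r^2$.

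In each case, some $N$ of the stated order makes the right side of (16) at most $\varepsilon^2/4$ and the first term on the right of (15) at most $\varepsilon/2$. This gives (14). □

## 4 Consequences

Let $\mathcal N(D,L,\varepsilon)$ be the supremum over $\mathcal P(D,L)$ of the first index at which (14) holds, for $\alpha_n=1/(n+2)$. Theorems 1 and 2 give the following orders.

**Corollary 1** *Fix $A>0$ and assume (7). With implied constants depending only on $A$:*

(i) *if $|D-L|\le A$, then $\mathcal N\asymp\sinh^2D/\varepsilon^2$;*

(ii) *if $D\le A$, then $\mathcal N\asymp(D/\varepsilon)^2\ln(2+L)$;*

(iii) *if $L\le A$, then $(D/\varepsilon)^2\lesssim\mathcal N\lesssim(D/\varepsilon)^2\ln(D/\varepsilon)$.*

*No other choice of weights improves the order in* (i) *or* (ii).

For curvature in $[-\kappa^2,0]$, rescaling replaces $(D,L,\varepsilon)$ by $(\kappa D,\kappa L,\kappa\varepsilon)$. For flat manifolds, letting $\kappa\to0$ gives the bound $CD^2/\varepsilon^2$, whatever the value of $L$.

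With no lower curvature bound and no smoothness, convergence itself can fail. In a Hadamard space $X$, the *metric form* of Algorithm 1 uses
$$Gx=J\big(\operatorname{mid}(x,Ux)\big),$$
where $K\subseteq X$ is closed and convex, $U:K\to X$ is nonexpansive and $J:X\to K$ is firmly nonexpansive. We put $\Omega=\operatorname{Fix}(T)\cap\operatorname{Fix}(G)$. On a manifold, $U=E_{2\lambda}$ recovers Algorithm 1.

We say that *geodesics do not branch* if $\operatorname{mid}(q,x)=\operatorname{mid}(q,z)$ implies $x=z$.

**Theorem 3** *Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. For a Hadamard space $X$, the following are equivalent.*

(a) *Geodesics in $X$ do not branch.*

(b) *For all $K,U,J,T$ as above with $\Omega\neq\emptyset$, every ϕ-contraction $f:K\to K$ and every $u_0\in K$, the metric form of Algorithm 1 converges to the solution of (2).*

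*Proof* Assume (a). We first show that $\operatorname{Fix}(TG)=\Omega$. Let $TGx=x$ and $p\in\Omega$. Then $r\le r'$, so $\delta=0$. The proof of Lemma 4 is purely metric, and gives $\Phi(p,q,y,x)=\Phi(p,q,y,z)=0$. By Lemma 1(ii),
$$\operatorname{mid}(q,x)=\operatorname{mid}(p,y)=\operatorname{mid}(q,z).$$
Thus $x=z=Gx$, and so $x\in\Omega$. The reverse inclusion is clear.

We now use Suzuki's reduction to Halpern's iteration [17]; see also [11]. Saejung [15] proved that, with these weights, Halpern's iteration for a nonexpansive self-mapping of $K$ with fixed points converges to the fixed point nearest to the anchor. Let $x^\star$ solve (2). The Halpern sequence $w_n$ for $TG$ with anchor $f(x^\star)$ therefore converges to $x^\star$.

Fix $t>0$ and put $\varrho=\max_{t\le s\le2t}\phi(s)/s<1$. Subdividing geodesics shows that $d(fa,fb)\le\varrho\,d(a,b)$ when $d(a,b)\ge t$. Hence $d(fa,fb)\le\varrho\,d(a,b)+(1-\varrho)t$ for all $a,b$, and
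$$d(u_{n+1},w_{n+1})-t\le\big(1-(1-\varrho)\alpha_n\big)\big(d(u_n,w_n)-t\big)+\alpha_nd(w_n,x^\star).$$
Since $\sum\alpha_n=\infty$, we get $\limsup d(u_n,w_n)\le t$. As $t$ is arbitrary, (b) follows.

Suppose that (a) fails. For some $\lambda>0$ there are then unit speed geodesics $\gamma_1,\gamma_2:[-2\lambda,\lambda]\to X$ that agree exactly on $[-2\lambda,0]$. Put $p=\gamma_1(0)$, $x=\gamma_1(\lambda)$, $z=\gamma_2(\lambda)$ and $K=X$.

Let $U$ move each point a distance $2\lambda$ toward $\gamma_1(-2\lambda)$, and let $J$ move each point a distance λ toward $z$, in both cases stopping on arrival. These are proximal mappings of multiples of distance functions, so they are firmly nonexpansive. We have $Gp=p$ and $Gx=z\ne x$.

Choose $T,f,u_0$ as in Step 1 of the proof of Theorem 1. Since $\Delta=0$, we get $u_n=x\notin\Omega$ for every $n$. Hence (b) fails. □

Theorem 3 applies to every Hadamard manifold. In particular it establishes the conclusion of [7, Theorem 2] for $\eta=0$, where the products in Steps 2 and 3 of the proof in [7] do not tend to zero. It also removes the condition $\sigma<1$ imposed there on the orbit. On the other hand, the conclusion fails in a tripod.

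*Remark 2* The lower bounds concern Algorithm 1 and not problem (1) itself. The standard averaging device $v_n=\operatorname{mid}(u_n,Gu_n)$ removes both losses. Indeed, (3) then gives
$$d^2(u_n,Gu_n)\le4\big(d^2(u_n,p)-d^2(v_n,p)\big).$$
Under (P₂) and the ball condition in (P₃), the proof of Theorem 2 with $\Psi(r)=4r^2$ yields (14) within $CD^2/\varepsilon^2$ iterations in every Hadamard space.

## 5 Nonsmooth optimization problem

In [7, Sect. 5] the method is applied to minimizing $\mathcal Y+\mathcal Z$, with $M=\nabla\mathcal Z$ and $F=\partial\mathcal Y$. All the examples in Theorem 1 have this form with convex $\mathcal Y$ and $\mathcal Z$, if indicator functions are allowed for $\mathcal Y$. In the logarithmic example, $G$ is the projected gradient step for a Busemann function over a flat plane.

In the exponential example both functions are real analytic, and
$$(\mathcal Y+\mathcal Z)(a,b)=\ln(1+a^2/b^2).$$
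This example satisfies the hypotheses of [7, Theorem 3]. For $D=L=20$ and $\varepsilon=1/50$, Theorem 1 shows that the residual $d(u_n,v_n)$ exceeds ε for more than $10^{18}$ iterations, whatever weights are used.

## 6 Conclusions

On the class $\mathcal P(D,L)$ and in the range (7), the viscosity method of [7] has worst-case iteration count of exact order $\sinh^2D/\varepsilon^2$ when $|D-L|$ is bounded, and $(D/\varepsilon)^2\ln(2+L)$ when $D$ is bounded. The metric form of its convergence theorem holds precisely in the Hadamard spaces without branching geodesics. When $D$ and $|D-L|$ are both large, our bounds differ by a factor of at most $C(1+|D-L|)$, and we have not determined the exact order there.
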